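# MODEL ROUTING WITH DISTRIBUTIONAL LOSSES UNDER ARBITRARY PROMPTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that assigns prompts to generative models is often judged by the distribution of everything it has produced, through a score such as FID or MMD. Regret guarantees for such scores assume i.i.d. prompts, and adversarial prompts are known to force constant regret. Real traffic is bursty, periodic and reactive, so neither result describes it.

We give a guarantee that makes no assumption on the prompts. The *drift* $\Delta$ of a routing function is the largest deviation of its cumulative output features from a straight line, divided by the horizon $T$. For every convex loss that is Lipschitz in Euclidean features, one algorithm has regret $\tilde O\big(\sqrt{\log N}\,(\Delta+\sqrt{K/T})\big)$ against each of $N$ routing functions over $K$ models. Only the comparator's drift enters, and the algorithm is not told its value. The algorithm makes one query per round and also competes with mixtures. We prove that $\Delta\sqrt{\log N}$ is the correct price. For a general norm and a large enough class, the price is $\kappa\Delta\sqrt{\log N}$, where $\kappa$ is the norm's sequential Rademacher constant.

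## 1 INTRODUCTION

Anonymous (2026) formulates online model routing with a loss on the empirical distribution of the generated corpus. That paper proves vanishing regret for i.i.d. prompts. Its Theorem 6 shows that adversarial prompts force constant regret, and it leaves open whether methods in the style of EXP4 can handle global losses.

These results do not say which property of a prompt stream makes routing hard. In the counterexample, the best model produces only one kind of output for half of the horizon and only another kind afterwards. Its corpus is far from its final composition for most of the run. We show that this behavior of the *comparator* is the only obstruction, and we determine what it costs.

**Goals and High Level Formulation.** There are $K$ models and a class $\mathcal F$ of $N\ge2$ routing functions from prompts to models. In round $t$ the learner sees a prompt $p_t$, picks a model $i_t$, and sees that model's output only. Let $z_{t,i}$ be the feature vector of the output that model $i$ would give in round $t$. The loss of a corpus is a convex function $G$ of its mean feature. Put
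$$X_T=\sum_{t\le T}z_{t,i_t},\qquad Y_{f,t}=\sum_{s\le t}z_{s,f(p_s)},\qquad y_f=Y_{f,T}/T.$$
For a distribution $\nu$ on $\mathcal F$, let $y_\nu=\sum_f\nu_fy_f$ and
$$\mathrm{Reg}_T(\nu)=G(X_T/T)-G(y_\nu).$$
Taking $\nu$ to be the best point mass gives the regret of Anonymous (2026). Define the **drift** by
$$\Delta_f=\frac1T\max_{t\le T}\|Y_{f,t}-t\,y_f\|,\qquad \Delta_\nu=\sum_f\nu_f\Delta_f.$$
Drift is cumulative, so fluctuations that cancel over time count for little. It is $O(T^{-1/2})$ in expectation for i.i.d. prompts, $O(P/T)$ for outputs of period $P$, and constant in the counterexample above.

**Summary of Contributions.** Throughout, $\tilde O$ hides powers of $\log T$ only.

1. **Section 3.** For every prompt process, Algorithm 1 has expected regret $\tilde O\big(\kappa\sqrt{\log N}(\mathbb E\Delta_\nu+\kappa\sqrt{K/T})\big)$ against every $\nu$. The constant $\kappa$ depends on the norm and equals 1 in the Euclidean case.
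2. **Section 4.** We deduce bounds for periodic, reordered and corrupted traffic, and for MMD, FID, the Frontier Integral and the Vendi score.
3. **Section C.** For every norm in dimension at least two, regret $\Omega(\Delta\min\{\log N,\kappa\sqrt{\log N}\})$ is unavoidable, even with two models whose outputs are both seen before choosing. The drift term is therefore optimal up to $\log^2T$ whenever $\log N\gtrsim\kappa^2$.

**Related work:** For i.i.d. inputs and Lipschitz objectives, square-root regret against mixtures is due to Agrawal et al. (2016); see also Do et al. (2023). Jafari & Farnia (2026) study prompt routing with diversity objectives. For arbitrary inputs, Mannor et al. (2014) show that the best target in hindsight is unattainable and propose relaxed targets. Kesselheim & Singla (2020) obtain competitive ratios for $\ell_p$ norms of nonnegative costs.

The closest ideas come from learning with budgets. Liakopoulos et al. (2019) and Braverman et al. (2025) restrict the comparator to spend its budget nearly evenly, and Balseiro et al. (2023) treat periodic and corrupted inputs. For windows or periods of length $P$, their average-regret bounds are of order $\sqrt{P/T}$ or weaker. In our problem, the primal–dual method used in that literature gives $\sqrt\Delta$ (Remark 1), which is $T^{-1/4}$ at the drift of i.i.d. noise. We obtain a linear dependence on $\Delta$, without knowledge of $\Delta$.

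We borrow three tools: the variance bonus of EXP4.P (Beygelzimer et al., 2011), scale-weighted entropy (Bubeck et al., 2017), and smooth renorming (Pisier, 1975). Our potential can be read as a prior-free counterpart of following the posterior of the best solution, a principle developed for allocation problems by Kesselheim et al. (2026).

## 2 The Learning Setting

The prompt $p_t$ and the vectors $z_{t,1},\dots,z_{t,K}$ may depend arbitrarily on the past and on outside randomness. They are fixed before the learner draws $i_t$. This allows randomized models and users who react to earlier outputs.

**Assumption 1.** *The features lie in the unit ball of a finite-dimensional normed space $(E,\|\cdot\|)$, and $G:E\to\mathbb R$ is convex and 1-Lipschitz.*

A bounded per-round loss, such as inference cost, is one more coordinate of the feature. The geometry enters through
$$\kappa=\sup_{k\ge1}\ \sup_{v}\ \frac1{\sqrt k}\,\mathbb E\Big\|\sum_{t\le k}\varepsilon_tv_t\Big\|.$$
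Here the $\varepsilon_t$ are independent uniform signs, and $v_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$ with $\|v_t\|\le1$. Thus $\kappa$ is a martingale version of the concentration constant of Anonymous (2026). It equals 1 for Euclidean norms, and John's theorem gives $1\le\kappa\le\sqrt{\dim E}$ in general.

Lemma 4 provides a number $\sigma$ with $1\le\sigma=O(\kappa)$ and a squared norm $U$ satisfying
$$\|x\|^2\le U(x)\le2\|x\|^2,\qquad U(x+y)+U(x-y)\le2U(x)+2\sigma^2\|y\|^2.\tag{1}$$
In the Euclidean case, take $U(x)=\|x\|^2$ and $\sigma=1$.

The following examples all use Euclidean features. The last two are verified in Lemma 5.

**Example 1 (MMD).** Center the kernel features at the reference and take $G=\|\cdot\|$.

**Example 2 (FID).** Let generated and reference embeddings lie in the unit ball of $\mathbb R^d$, with invertible reference covariance. For each $\tau\in(0,1]$ there is a convex $O(\tau^{-1/2})$-Lipschitz $G_\tau$ with $G_\tau\le\mathrm{FID}\le G_\tau+2\sqrt{\tau d}$. It equals FID on every corpus whose covariance is at least $\tau I$.

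**Example 3 (FI and Vendi).** The Frontier Integral on $d$ cells and the negative log-Vendi score in dimension $d$ are each within $1/T$ of a convex $O(\sqrt d\log(dT))$-Lipschitz loss.

**On the technical challenge:** Whenever the learner moves weight between routing functions, it keeps part of their accumulated fluctuations in its own corpus. An adversary can provoke many such moves, so fluctuations that cancel for each routing function need not cancel for the learner.

We use the following identity. While the learner follows a mixture $w$, its corpus and the $w$-mixture of the routing functions' corpora receive the same increments. The gap between them therefore stays fixed. So the learner should follow the mixture whose gap is currently *largest*. An entropy penalty makes this choice stable.

## 3 Routing to Compete with Every Router of Small Drift

Set
$$\Lambda=1+\ln N,\quad J=1+\lceil2\log_2T\rceil,\quad \gamma=\sqrt{\frac{\Lambda}{KT}},\quad \lambda=\sigma^2J^2\gamma,\quad a=\sigma\sqrt\Lambda,\quad b_j=2^j\,\frac{8\sqrt{KT}}\sigma.$$
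We assume $K\lambda\le1/2$. Otherwise Theorem 1 holds for any learner, because regret is at most 2.

An *expert* is a pair $e=(f,j)$ with $0\le j<J$. It follows $f$ and has tolerance $b_e=b_j$. Any other quantity indexed by $e$ means the one indexed by $f$.

For a distribution $w$ on experts, put $W_j=\sum_fw_{f,j}$. With $\mathrm{kl}(x|y)=x\ln(x/y)-x+y$, define
$$s(w)=a\sum_ew_eb_e,\qquad \Omega(w)=2a\sum_jb_j\Big[\mathrm{kl}(W_j|2^{-j})+\frac1\Lambda\sum_f\mathrm{kl}(w_{f,j}|2^{-j}/N)\Big].$$
The algorithm maintains vectors $\hat Y_{f,t},r_{f,t},R_t$ and numbers $c_{f,t}$, all initially zero. Its potential is
$$F_t(w)=\sqrt{U\Big(R_t-\sum_ew_er_{e,t}\Big)+s(w)^2}\;+\;\sum_ew_ec_{e,t}\;-\;\Omega(w).$$
Expert $e$ is *alive at time $t$* if $\|r_{e,s}\|\le b_e$ for all $s\le t$.

**Algorithm 1** (Follow the Farthest Mixture). For $t=1,\dots,T$:

1. Let $w_t$ maximize $F_{t-1}$ over distributions on the experts alive at time $t-1$.
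2. Form forecasts $u_{f,t}=\hat Y_{f,t-1}/\max\{t-1,\|\hat Y_{f,t-1}\|\}$, with $u_{f,1}=0$. Put $\bar u_t=\sum_ew_{t,e}u_{e,t}$ and choose $\theta_t\in\partial G(\bar u_t)$.
3. Observe $p_t$. Let $\bar q_t(i)$ be the $w_t$-weight of the experts recommending model $i$. Draw $i_t$ from $q_t=(1-K\gamma)\bar q_t+\gamma$.
4. Put $\hat z_{f,t}=z_{t,i_t}\mathbf 1\{f(p_t)=i_t\}/q_t(i_t)$ and update
$$\hat Y_{f,t}=\hat Y_{f,t-1}+\hat z_{f,t},\qquad r_{f,t}=r_{f,t-1}+\hat z_{f,t}-u_{f,t},$$
$$R_t=R_{t-1}+\sum_ew_{t,e}(\hat z_{e,t}-u_{e,t}),\qquad c_{f,t}=c_{f,t-1}+\langle\theta_t,\bar u_t-u_{f,t}\rangle+\frac{\lambda}{q_t(f(p_t))}.$$

Some expert is always alive, since $\|r_{f,t}\|\le2T/\gamma\le b_{J-1}$. By Lemma 1, step 1 is a concave maximization in at most $NJ$ variables. Like EXP4, the algorithm enumerates $\mathcal F$.

**Theorem 1.** *Suppose Assumption 1 holds and $T\ge2$. For every prompt process and every fixed distribution $\nu$ on $\mathcal F$, Algorithm 1 satisfies*
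$$\mathbb E[\mathrm{Reg}_T(\nu)]\le C\,\kappa\sqrt{\log N}\,\log^2T\,\Big(\mathbb E[\Delta_\nu]+\kappa\sqrt{K/T}\Big),$$
*where $C$ is a universal constant.*

If the prompts and outputs do not react to the learner, we can condition on them and choose $\nu$ in hindsight.

The proof is in Section A. Each routing function's path splits into forecasts and a residual $r_{f,t}$. Up to a logarithm, the residual is no larger than $T\Delta_f$ plus estimation error. Convexity of $G$ handles the forecasts through the linear terms $c_{f,t}$, and the square root in $F_t$ controls the learner's own residual $R_t$.

For experts of tolerance $b$, that square root has curvature about $\sigma^2b/a$ relative to entropy. Cancelling the curvature costs $\sigma^2b\Lambda/a$, and the smoothing term $s(w)$ costs $ab$. These balance at $a=\sigma\sqrt\Lambda$.

## 4 Routing under periodic, reordered and corrupted traffic

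Start from independent rounds whose laws repeat with period at most $P$, where $P\ge1$. An adversary who sees all of them may reorder them, moving each by at most $P$ places, and may then replace $Q$ of them arbitrarily.

**Corollary 1.** *In this setting, without knowing $P$ or $Q$, Algorithm 1 satisfies*
$$\mathbb E\Big[\max_\nu\mathrm{Reg}_T(\nu)\Big]=\tilde O\Big(\kappa\sqrt{\log N}\Big(\kappa\sqrt{\frac KT}+\frac{P+Q}T\Big)\Big).$$

So periods, displacements and corruption counts as large as $\sqrt{KT}$ leave the i.i.d. rate unchanged.

Next, let $\rho$ be the bound of Theorem 1 with $\kappa=1$.

**Corollary 2.** *For every prompt process, the following bounds on expected regret against $\nu$ are attained with one query per round:*

- *$O(\rho)$ for MMD;*
- *$O(\sqrt d\log(dT)\,\rho)$ for FI and negative log-Vendi;*
- *$O(\rho/\sqrt\tau)+2\sqrt{\tau d}\,\Pr(\hat\Sigma_T\not\succeq\tau I)$ for FID, for any $\tau\in(0,1]$ chosen in advance. Here $\hat\Sigma_T$ is the covariance of the learner's corpus.*

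For FID with a possibly degenerate covariance, tuning $\tau$ to $\rho$ gives $O(d^{1/4}\sqrt\rho)$. On i.i.d. prompts this is slower in $T$ than the $T^{-1/3}$ bound of Anonymous (2026). We do not claim optimality for FID in the degenerate case.

**Remark 1 (Large drift).** Take the Euclidean case and a known bound $\Delta\ge1/T$ on $\Delta_f$. The standard primal–dual method runs EXP4 on the losses $\langle\theta_t,z_{t,i}\rangle$. It updates $\theta_t$ in the unit ball by gradient ascent with step $\eta$ on $\langle\theta,z_{t,i_t}\rangle-G^*(\theta)$, where $G^*(\theta)=\max_{\|u\|\le1}\langle\theta,u\rangle-G(u)$.

Since $\|\theta_{t+1}-\theta_t\|\le2\eta$, summation by parts gives $\sum_t\langle\theta_t,z_{t,f(p_t)}-y_f\rangle\le2\eta T^2\Delta$. The regret is therefore
$$O\big(1/(\eta T)+\eta+\eta T\Delta+\sqrt{K\log N/T}\big).$$
At $\eta=1/(T\sqrt\Delta)$ the drift costs $\sqrt\Delta$. Together with Theorems 1 and 2, this shows that the optimal Euclidean dependence on drift is $\min\{\Delta\sqrt{\log N},\sqrt\Delta\}$, up to $\log^2T$. For the lower bound at large $\Delta$, apply Theorem 2 with only $2^{\lfloor1/(6\Delta)\rfloor}$ routing functions.

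## 5 Conclusion

Routing with a convex Lipschitz distributional loss does not require i.i.d. prompts. It suffices that the comparator's outputs accumulate at a steady rate, and departures from that rate cost linearly. For non-Euclidean norms with $\log N<\kappa^2$, a gap remains between the coefficients $\log N$ and $\kappa\sqrt{\log N}$. We also do not know how much of the factor $\log^2T$ is necessary.

## A Omitted Proofs from Section 3

Let $\Phi_t$ be the maximum of $F_t$ over distributions on the experts alive at time $t$.

**Lemma 1.** *The function $F_{t-1}+\Omega/2$ is concave on distributions over the experts alive at time $t-1$. Every such distribution $w$ satisfies*
$$F_{t-1}(w)\le\Phi_{t-1}-\frac8\gamma\eta^2,\qquad\text{where }\ \eta^2=\sum_e\big(\sqrt{w_e}-\sqrt{w_{t,e}}\big)^2.$$

*Proof.* By (1), the map $h\mapsto U(x+hy)$ is convex and becomes concave after subtracting $\sigma^2h^2\|y\|^2$. It therefore has a Lipschitz derivative, and its second derivative is at most $2\sigma^2\|y\|^2$ almost everywhere.

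Move $w$ in a direction $\delta$ within the relative interior of the simplex, and put $D_j=\sum_f\delta_{f,j}$. Since $(\sqrt g)''\le g''/(2\sqrt g)$, the second derivative of the square root in $F_{t-1}$ is almost everywhere at most
$$\frac{\sigma^2\big\|\sum_e\delta_er_{e,t-1}\big\|^2+a^2\big(\sum_jb_jD_j\big)^2}{a\sum_ew_eb_e}\ \le\ \frac{\sigma^2}a\sum_e\frac{b_e\delta_e^2}{w_e}+a\sum_j\frac{b_jD_j^2}{W_j}.$$
The inequality uses $\|r_{e,t-1}\|\le b_e$ and Cauchy–Schwarz. Because $\sigma^2/a=a/\Lambda$, the right side is the second derivative of $\Omega/2$. This proves concavity, which extends to the boundary by continuity.

The maximizer $w_t$ gives positive weight to every live expert, because $\Omega$ has slope $-\infty$ at a zero coordinate and the other terms are Lipschitz. Write $F_{t-1}$ as a concave function minus $\Omega/2$. First-order optimality then shows that $\Phi_{t-1}-F_{t-1}(w)$ is at least the Bregman divergence of $\Omega/2$ between $w$ and $w_t$. That divergence is at least
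$$\frac{ab_0}\Lambda\sum_e\mathrm{kl}(w_e|w_{t,e}).$$
Finally, $ab_0/\Lambda=8/\gamma$ and $\mathrm{kl}(x|y)\ge(\sqrt x-\sqrt y)^2$. □

**Lemma 2.** *We have $\mathbb E\Phi_T\le2aJb_0+6\gamma KT+4\lambda KT$.*

*Proof.* Since $\max_{x\ge0}\{x-2\,\mathrm{kl}(x|y)\}=2(\sqrt e-1)y\le2y$,
$$\Phi_0\le\sum_jab_j\cdot2\cdot2^{-j}=2aJb_0.$$

Now let $w$ be supported on experts alive at time $t$. These are also alive at time $t-1$. Put $\delta=w-w_t$ and $q=q_t(i_t)$, and take $\eta$ from Lemma 1. Write $w(i)$ and $\delta(i)$ for sums over the experts recommending model $i$.

Set $\eta_e=|\sqrt{w_e}-\sqrt{w_{t,e}}|$. Then $|\delta_e|\le2\sqrt{w_{t,e}}\,\eta_e+\eta_e^2$ and $w_e\le2w_{t,e}+2\eta_e^2$. Also $\bar q_t\le2q_t$ and $q_t\ge\gamma$. With Cauchy–Schwarz, these give
$$\|\delta\|_1\le2\eta,\qquad \frac{|\delta(i_t)|}q\le\frac{2\sqrt2\,\eta}{\sqrt q}+\frac{\eta^2}\gamma,\qquad \sum_i\frac{w(i)}{q_t(i)}\le4K+\frac{2\eta^2}\gamma.\tag{2}$$

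From time $t-1$ to time $t$, the argument of $U$ changes by $-\sum_e\delta_e(\hat z_{e,t}-u_{e,t})$. This vector has norm at most $|\delta(i_t)|/q+\|\delta\|_1$, and the square root is $\sqrt2$-Lipschitz in that argument. The linear term changes by
$$-\sum_e\delta_e\langle\theta_t,u_{e,t}\rangle+\lambda\sum_i\frac{w(i)}{q_t(i)}\ \le\ \|\delta\|_1+\lambda\sum_i\frac{w(i)}{q_t(i)}.$$
Using (2) and $\lambda\le1$, we obtain
$$F_t(w)-F_{t-1}(w)\le\frac{9\eta}{\sqrt q}+\frac{4\eta^2}\gamma+4\lambda K.$$
Adding Lemma 1 gives
$$F_t(w)\le\Phi_{t-1}+\frac{9\eta}{\sqrt q}-\frac{4\eta^2}\gamma+4\lambda K\le\Phi_{t-1}+\frac{6\gamma}q+4\lambda K.$$
Maximize over $w$, sum over $t$, and use $\mathbb E[1/q_t(i_t)]=K$. □

Define
$$M_f=\max_t\|\hat Y_{f,t}-Y_{f,t}\|,\qquad V_f=\sum_t\frac1{q_t(f(p_t))},\qquad H_f=1+3J(T\Delta_f+M_f).$$

**Lemma 3.** *Both $\sum_t\|u_{f,t}-y_f\|$ and $\max_t\|r_{f,t}\|$ are at most $H_f$. Moreover, $\mathbb EM_f\le2\sigma\sqrt{\mathbb EV_f}$.*

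*Proof.* Put $D=T\Delta_f+M_f$, so that $\|\hat Y_{f,t}-ty_f\|\le D$ for all $t$. Scaling a vector $x$ into the unit ball moves it by $(\|x\|-1)_+\le\|x-y_f\|$. Hence $\|u_{f,t}-y_f\|\le2D/(t-1)$ for $t\ge2$, and the sum over $t$ is at most $1+2JD$. The bound on the residual follows from
$$r_{f,t}=(\hat Y_{f,t}-ty_f)-\sum_{s\le t}(u_{f,s}-y_f).$$

The process $\hat Y_{f,t}-Y_{f,t}$ is a martingale. The squared norm of its $t$-th increment has conditional mean at most $1/q_t(f(p_t))$. The last claim now follows from (5) in Lemma 4. □

### A.1 Proof of Theorem 1

Put
$$\tilde X=R_T+\sum_t\bar u_t=\sum_t\frac{\bar q_t(i_t)}{q_t(i_t)}z_{t,i_t}.$$
Then $\mathbb E\|X_T-\tilde X\|\le\sum_t\mathbb E\|q_t-\bar q_t\|_1\le2\gamma KT$.

Let $u_{\nu,t}=\sum_f\nu_fu_{f,t}$. We apply the Lipschitz property and Jensen's inequality, followed by the subgradient inequality and Lemma 3:
$$\begin{aligned}T\,G(\tilde X/T)&\le\|R_T\|+\sum_tG(\bar u_t)\\&\le\|R_T\|+\sum_t\langle\theta_t,\bar u_t-u_{\nu,t}\rangle+T\,G(y_\nu)+\sum_f\nu_fH_f.\end{aligned}\tag{3}$$

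Let $j(f)$ be the smallest $j$ for which $(f,j)$ is alive at time $T$. By Lemma 3, $b_{j(f)}\le b_0+2H_f$. Let $w^\star$ put mass $\nu_f$ on $(f,j(f))$. Since $\mathrm{kl}(x|y)\le x\ln(1/y)+y$ for $x\le1$,
$$\Omega(w^\star)\le8aJ\sum_ew^\star_eb_e\le8aJ\Big(b_0+2\sum_f\nu_fH_f\Big).$$
The inequality $F_T(w^\star)\le\Phi_T$ holds on every sample path. With $\sqrt U\ge\|\cdot\|$, it gives
$$\|R_T\|+\sum_t\langle\theta_t,\bar u_t-u_{\nu,t}\rangle\le\Phi_T+\Omega(w^\star)+\sum_f\nu_f(H_f-\lambda V_f).\tag{4}$$
Combining (3) and (4),
$$T\,\mathrm{Reg}_T(\nu)\le\|X_T-\tilde X\|+\Phi_T+8aJb_0+\sum_f\nu_f\big(18aJH_f-\lambda V_f\big).$$

Take expectations. The term $-\lambda V_f$ absorbs the estimation error inside $H_f$, because
$$54aJ^2\,\mathbb EM_f-\lambda\,\mathbb EV_f\le108a\sigma J^2\sqrt{\mathbb EV_f}-\lambda\,\mathbb EV_f\le\frac{54^2a^2\sigma^2J^4}\lambda=54^2\sigma^2J^2\sqrt{KT\Lambda}.$$
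We also have $ab_0=8\sqrt{KT\Lambda}$ and $\gamma KT=\sqrt{KT\Lambda}$. Lemma 2 therefore yields
$$T\,\mathbb E[\mathrm{Reg}_T(\nu)]\le54\,\sigma\sqrt\Lambda\,J^2\,T\,\mathbb E\Delta_\nu+O\big(\sigma^2J^2\sqrt{KT\Lambda}\big).$$
Since $\sigma=O(\kappa)$, $\Lambda=O(\log N)$ and $J=O(\log T)$, the theorem follows. □

## B Omitted Proofs from Section 4

*Proof of Corollary 1.* Let $m_f$ be the expected feature of $f$ in the original sequence, averaged over one period. Let $S_{f,t}$ be the centered partial sums of that sequence. Periodicity, reordering and replacement contribute at most $2P$, $2P$ and $2Q$ to any prefix. Hence
$$\|Y_{f,t}-tm_f\|\le\|S_{f,t}\|+4P+2Q.$$
Since $T\Delta_f\le2\max_t\|Y_{f,t}-tm_f\|$, inequality (5) gives $\mathbb E\Delta_f=O\big(\kappa/\sqrt T+(P+Q)/T\big)$.

Apply Theorem 1 to a fixed minimizer $\nu^\circ$ of $G(\sum_f\nu_fm_f)$. By the Lipschitz property,
$$\max_\nu\mathrm{Reg}_T(\nu)\le\mathrm{Reg}_T(\nu^\circ)+2\max_f\|y_f-m_f\|.$$
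McDiarmid's inequality and a union bound give $\mathbb E\max_f\|S_{f,T}\|=O\big((\kappa+\sqrt{\log N})\sqrt T\big)$. So the last term is within the stated bound. □

*Proof of Corollary 2.* Run Algorithm 1 on the Lipschitz loss from the corresponding example, divided by its Lipschitz constant, and add the approximation error. For FID, we have $G_\tau\le\mathrm{FID}$ at the comparator. At the learner's corpus the two differ by at most $2\sqrt{\tau d}$, and only when $\hat\Sigma_T\not\succeq\tau I$. □

## C Lower Bounds

**Theorem 2.** *Let $\dim E\ge2$, $G=\|\cdot\|$, $K=2$ and $n=\lfloor\log_2N\rfloor$. There is an integer $B$, depending only on $n$ and the norm, with the following property. For all $T\ge B$ and $0<\Delta\le1/(2B)$, every learner faces a sequence, fixed in advance, on which some $f\in\mathcal F$ has loss zero and drift at most $\Delta$, while*
$$\mathbb E\,G(X_T/T)\ge c\,\Delta\min\{n,\kappa\sqrt n\}.$$
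*Here $c>0$ is universal. The bound holds even if the learner sees both outputs before choosing. For a Euclidean norm one can take $B=3n$.*

The proof builds a random linear test whose expected value no choice of model can change. A routing function that knows $n$ future signs nevertheless returns to zero.

*Proof.* **Splitting off one direction.** Fix a unit vector $e$ and a functional $e^*$ of norm one with $e^*(e)=1$. Let $E_0=\ker e^*$. For $y\in E_0$,
$$|s|\le\|y+se\|,\qquad\|y\|\le2\|y+se\|.$$
Decomposing each $v_t$ in the definition of $\kappa$ gives $\kappa\le2\kappa(E_0)+1\le3\kappa(E_0)$.

Apply Lemma 4(i) to $E_0$ with a small $\delta$. It gives a martingale $\theta_t=\theta_{t-1}+\varepsilon_tg_t$ in the unit ball of $E_0^*$. Its first $k=\lfloor A^2/(16\delta^2)\rfloor$ steps are nonzero with probability at least $1/16$. By Lemma 4(ii), $A\ge\kappa(E_0)\ge\kappa/3$. Nonzero steps have norm at least $\delta$, so for each we can choose a predictable $v_t\in E_0$ with $\|v_t\|\le1$ and $\langle g_t,v_t\rangle=\delta$.

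Put $h=\lfloor\min\{1/\delta,\sqrt{k/(32n)}\}\rfloor$. For small enough $\delta$ and a universal $c'>0$,
$$c'\min\{1,\kappa/\sqrt n\}\le h\delta\le1.$$
Cut the sign sequence into *runs*, each ending when the sum of its signs reaches $\pm h$. A run has mean length $h^2$, so the first $n$ runs take more than $k$ steps with probability at most $1/32$. Stop after $k$ steps, before a zero step, or after $n$ runs, whichever comes first. Call this stopping time $\zeta$. All $n$ runs finish with probability at least $1/32$.

**The instance.** Label the models $i=\pm1$. The routing functions are indexed by $\{\pm1\}^n$, with duplicates if $N>2^n$. Each uses its $m$-th bit as the model throughout run $m$. A prompt reveals the signs drawn so far and the current block.

Let $B=2k+n$. A *block* consists of $L=\lfloor T/B\rfloor$ identical rounds. All outputs below are multiplied by $\alpha=\Delta T/(3L)\le1/3$, which puts them in the unit ball. Each step $t\le\zeta$ proceeds as follows.

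1. For one block, model $i$ outputs $i\,(v_t-\langle\theta_{t-1},v_t\rangle e)$.
2. The sign $\varepsilon_t$ is revealed. For one block, model $i$ outputs $-i\,(v_t-\langle\theta_t,v_t\rangle e)$.

After each run, including a final unfinished one, both models output $|S|\delta e$ for one *closing block*, where $S$ is the run's sum of signs. There are at most $B$ blocks. All remaining rounds output zero.

**The comparator.** Measure sums in units of $\alpha L=\Delta T/3$. Using model $i$ in both blocks of step $t$ adds $i\varepsilon_t\delta e$. Choose the routing function whose bit in each run has sign opposite to that run's $S$.

It accumulates $-|S|\delta e$ during the run, and the closing block returns it to zero. Between steps its sum has norm at most $h\delta\le1$, and within a step at most 3. Its final loss is therefore zero and its drift is at most $\Delta$.

**The learner.** Define $\xi(y+se)=\langle\theta_\zeta,y\rangle+s$, so that $\xi(x)\le3\|x\|$. In the first block of step $t$, the learner's choices depend only on its own coins and on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Given these, $\theta_\zeta$ has mean $\theta_{t-1}$, so either model contributes zero to $\mathbb E\,\xi(X_T)$. The same holds in the second block, with $\theta_t$ in place of $\theta_{t-1}$.

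Only the closing blocks remain, and their contributions are nonnegative. Thus
$$\mathbb E\|X_T/T\|\ge\frac{\mathbb E\,\xi(X_T)}{3T}\ge\frac\Delta9\cdot\frac{nh\delta}{32}\ge c\,\Delta\min\{n,\kappa\sqrt n\}.$$
Some fixed sign sequence attains this average.

In the Euclidean case, take instead a simple random walk from the origin along a diameter of the dual ball, with step $\delta=1/\lceil\sqrt{2n}\rceil$, absorbed at the ends. By Kolmogorov's inequality, its first $n$ steps are nonzero with probability at least $1/2$. The same construction with $h=1$ and $k=n$ gives $B=3n$. □

## D Supporting Lemmas on Smoothness and Convexity

A *dyadic martingale* has the form $\theta_t=\theta_{t-1}+\varepsilon_tg_t$, where $g_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $A^2$ be the supremum of $\mathbb E\sum_t\|g_t\|_*^2$ over finite dyadic martingales that stay in the dual unit ball, from any starting point. It is finite, by comparison with a Euclidean norm.

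The next lemma is a quantitative form of classical arguments of Pisier (1975).

**Lemma 4.**

*(i) For all small $\delta>0$ there is a dyadic martingale in the dual unit ball whose nonzero steps have norm at least $\delta$, and whose first $k=\lfloor A^2/(16\delta^2)\rfloor$ steps are all nonzero with probability at least $1/16$.*

*(ii) $\kappa\le A\le64\kappa$.*

*(iii) There are $\sigma$ with $1\le\sigma=O(\kappa)$ and a squared norm $U$ satisfying (1). Given (1), every martingale $S_t$ in $E$ with $S_0=0$ satisfies*
$$\mathbb E\max_t\|S_t\|^2\le4\sigma^2\sum_t\mathbb E\|S_t-S_{t-1}\|^2.\tag{5}$$

*Proof.* (i) Take a martingale for which $Z=\sum_t\|g_t\|_*^2$ has mean at least $A^2/2$. Remove each zero step by keeping the branch with the larger conditional mean of $Z$. Let $\delta$ be smaller than every remaining step length.

Replace each step $\pm g$ by a simple random walk with steps $\pm g/j$, where $j=\lfloor\|g\|_*/\delta\rfloor$, stopped at $\pm g$. This walk takes $j^2$ steps on average, so $\mathbb EZ$ is unchanged. The new martingale stays in the ball. Its nonzero steps come first and have norms in $[\delta,2\delta]$.

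By the definition of $A$,
$$\mathbb EZ^2\le2\,\mathbb E\sum_t\|g_t\|_*^2\;\mathbb E\Big[\sum_{s\ge t}\|g_s\|_*^2\,\Big|\,\varepsilon_1,\dots,\varepsilon_{t-1}\Big]\le2A^2\,\mathbb EZ.$$
The Paley–Zygmund inequality gives $\Pr(Z\ge A^2/4)\ge1/16$. On that event there are at least $k$ nonzero steps.

(ii) Let $M=\sum_{t\le k}\varepsilon_tv_t$. Every dyadic martingale $\theta$ satisfies
$$\mathbb E\langle\theta_k,M\rangle=\sum_t\mathbb E\langle g_t,v_t\rangle.\tag{6}$$
Let $\theta_k$ be a unit functional norming $M$, and let $\theta_t$ be its conditional expectations. If $\|v_t\|\le1$, Cauchy–Schwarz gives $\mathbb E\|M\|\le A\sqrt k$.

Conversely, take $\theta$ from (i) and unit vectors $v_t$ norming $g_t$. Then $\kappa\sqrt k\ge k\delta/16$. Letting $\delta\to0$ gives $\kappa\ge A/64$.

(iii) Let $\theta_0,\dots,\theta_k$ be any dyadic martingale in $E^*$. For $j\in\mathbb Z$, let $\tau_j$ be the first $t<k$ with $\|\theta_t\|_*+\|g_{t+1}\|_*>2^j$, or $k$ if there is none. The steps with $\tau_j<t\le\tau_{j+1}$ stay in the ball of radius $2^{j+1}$, and every nonzero step belongs to one such group. By Doob's inequality,
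$$\mathbb E\sum_t\|g_t\|_*^2\le A^2\sum_j4^{j+1}\Pr\big(3\max_t\|\theta_t\|_*>2^j\big)=O(A^2)\,\mathbb E\|\theta_k\|_*^2.$$

Now allow arbitrary predictable $v_t$. In (6), choose $\theta_k$ with $\|\theta_k\|_*=\|M\|$ and $\langle\theta_k,M\rangle=\|M\|^2$. Cauchy–Schwarz then gives
$$\mathbb E\|M\|^2\le\frac{\sigma^2}2\sum_t\mathbb E\|v_t\|^2$$
for some $\sigma$ with $1\le\sigma=O(\kappa)$. Define
$$U(x)=\sup_{k,\,v}\Big\{\mathbb E\|x+M\|^2-\sigma^2\sum_t\mathbb E\|v_t\|^2\Big\}.$$
Then $\|x\|^2\le U(x)\le2\|x\|^2$. The function $U$ is convex, even and homogeneous of degree two, so it is a squared norm. Prepending a step $\pm y$ to near-optimal martingales for $x\pm y$ proves the second inequality in (1).

Convexity and (1) imply that $U$ is differentiable and that $U(x+y)\le U(x)+\langle\nabla U(x),y\rangle+\sigma^2\|y\|^2$. Summing this along a martingale and applying Doob's inequality gives (5). □

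**Lemma 5.** *The approximations in Examples 2 and 3 exist.*

*Proof.* **FID.** Use the features $(x,xx^\top,\|x\|^2)/\sqrt3$. Let $m_0,\Sigma_0$ be the reference mean and covariance, and put $\Gamma(\Sigma)=\mathrm{tr}(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}$. We use the standard formula
$$2\Gamma(\Sigma)=\inf_{D\succ0}\{\mathrm{tr}(D\Sigma)+\mathrm{tr}(D^{-1}\Sigma_0)\}.$$
For $\Sigma\succ0$ the infimum is attained where $D\Sigma D=\Sigma_0$. Define
$$G_\tau=\sup\Big\{\mathbb E\|x-m_0\|^2+\mathrm{tr}\,\Sigma_0-\mathbb E(x-m)^\top D(x-m)-\mathrm{tr}(D^{-1}\Sigma_0)\Big\},$$
where the expectations are over the corpus, and the supremum is over $\|m\|\le1$ and $D\succ0$ with $\|D\|_F\le\tau^{-1/2}$. Each term is an affine, $O(\tau^{-1/2})$-Lipschitz lower bound on FID.

If the corpus covariance satisfies $\Sigma\succeq\tau I$, the optimal $D$ has $\tau\,\mathrm{tr}D^2\le\mathrm{tr}\,\Sigma_0\le1$. Taking $m$ to be the corpus mean gives $G_\tau=\mathrm{FID}$. Otherwise, use the optimal $D$ for $\Sigma+\tau I$. Subadditivity of the trace of the square root gives
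$$\mathrm{FID}-G_\tau\le2\Gamma(\Sigma+\tau I)-2\Gamma(\Sigma)\le2\sqrt\tau\,\mathrm{tr}\,\Sigma_0^{1/2}\le2\sqrt{\tau d}.$$

**FI.** For cell frequencies $u$ and reference $\pi$, the closed form of Liu et al. (2021) is
$$\mathrm{FI}=1-\sum_i\frac{u_i\pi_i}{u_i-\pi_i}\ln\frac{u_i}{\pi_i}=1-\int_0^1\sum_i\frac{u_i\pi_i}{s\pi_i+(1-s)u_i}\,ds.$$
Each summand in the integral is concave in $u_i$, with derivative in $[0,1/s]$. Their sum lies in $[0,1]$, by the inequality between harmonic and arithmetic means. Dropping $s<1/T$ therefore changes FI by at most $1/T$ and leaves a convex $\sqrt d\ln T$-Lipschitz function on the simplex. It extends to $E$ with the same constant by infimal convolution with the norm.

**Vendi.** For unit embeddings and $u=\mathbb E\,xx^\top$, the negative log-Vendi score is
$$\mathrm{tr}(u\ln u)=\sup_D\{\mathrm{tr}(Du)-\ln\mathrm{tr}\,e^D\},$$
with the supremum over symmetric $D$. Restricting to $\|D\|_{\rm op}\le\ln(dT)$ gives a convex $\sqrt d\ln(dT)$-Lipschitz function. The choice $D=\ln(u+I/(dT))$ shows that the restriction loses at most $\ln(1+1/T)\le1/T$. □
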